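\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\kk}{\mathbf k}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Exact Sample Complexity of Anytime-valid\\ Policy Identification from Adaptive Logs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long an analyst must watch a contextual bandit log, produced by an adaptive algorithm outside their control, before naming the best of \(m\) policies with error probability \(\alpha\). \citet{molitor} bounds this time up to an unspecified constant, assuming overlap and linear variance growth. For stationary environments we remove both assumptions and find the constant as \(\alpha\downarrow0\). One anytime-valid procedure stops within \((1+o(1))\log(1/\alpha)/I(\mu)\) rounds. Here \(\mu\) is the limiting joint law of a context and its propensity history, and \(I(\mu)\) is a Kullback--Leibler projection in which each round may use only the part of that history revealed so far. For every environment with atomless contexts and every \(\mu\), there are logging algorithms with limit \(\mu\) under which no valid procedure is faster to first order, even one that knows the algorithm. The constant depends on the order in which propensities are used, and not only on their totals. Our procedure also keeps the earlier rate at fixed \(\alpha\).
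\end{abstract}

\section{Introduction}

Organizations often choose among a few personalized decision rules using records from a system that is already running. That system may be retrained daily, may stop offering a treatment to some subgroup, or may not randomize at all. The people making the comparison can read its log, but their only decision is when they have read enough.

\citet{molitor} formalizes this task for contextual bandits. His procedure keeps a confidence sequence for each of \(m\) candidate policies and discards the dominated ones. His main theorem gives a stopping time of order
\begin{equation}\label{eq:old}
\frac{\log m+\log\log(1/\Delta_{\min})}{\Delta_{\min}^2},
\end{equation}
where \(\Delta_{\min}\) is the lead of the best policy over the runner-up. It requires overlap in every round and a variance process that grows at most linearly. The effect of the logging algorithm is hidden in the constant, and there is no lower bound.

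For independent and identically distributed (i.i.d.) logs on a finite space, the best constant at high confidence is known. It is the reciprocal of the Kullback--Leibler (KL) divergence to the nearest environment with a different answer \citep{wang}. For adaptive logs one might expect the same formula with the propensities averaged over time. This expectation is wrong. An adaptive logger can search a great many subgroups of contexts, select one whose past data happen to be unusual, and change its propensities there. The earlier observations then say less about that subgroup than they would if it had been named in advance.

We compute this loss exactly. The correct formula measures the divergence in each round using only those distinctions between nearby contexts that the logger has already made.

\subsection{Contributions}

Our results are an upper bound and its converse.
\begin{enumerate}
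\item We give a candidate set that contains all optimal policies at all times with probability \(1-\alpha\) (Theorem~\ref{thm:valid}). Under every logger, its stopping time is bounded to first order by \(\log(1/\alpha)/I\), for an explicit information rate \(I\) (Theorem~\ref{thm:stop}). We assume no overlap, variance bound, convergence of the logger, or reward model. Under a second-moment condition the same set also satisfies \eqref{eq:old}, with numerical constants.
\item We show that \(I\) cannot be improved at any environment with atomless contexts or at any limiting design (Theorem~\ref{thm:lower}). When the time-averaged propensities converge, our procedure is optimal for the particular logger at hand (Corollary~\ref{cor:avg}).
\end{enumerate}
The exact results assume that the context and reward distributions do not change over time. \citet{molitor} assumes this only of the policy values. Section~\ref{sec:nooverlap} shows that our bound is unattainable in that larger model.

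\subsection{Related work}

\paragraph{Best-arm and policy identification}
Exact first-order constants go back to \citet{chernoff} and, for bandits, to \citet{garivier}. \citet{agrawal} and \citet{degenne} treat very general models, with i.i.d.\ data or with sampling chosen by the learner. The closest exact result is that of \citet{wang}, who certifies an improvement over a fixed logging policy from i.i.d.\ episodes on a finite tree. That logger may depend on the history within an episode, but it does not learn across episodes. We consider one-step episodes, with general contexts and a logger that may learn in any way.

\paragraph{Off-policy evaluation}
\citet{strehl} use time-averaged propensities to analyze deterministic logging policies that do not depend on the data, and leave the adaptive case open. \citet{hadad}, \citet{zhan} and \citet{whitehouse} obtain asymptotic normality under adaptive logging when propensities decay slowly enough. \citet{lattimore} shows that adaptive designs carry a cost in regression. We evaluate all past logging policies at the current context, a device that \citet{xu} use to build exploration bonuses.

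\paragraph{Anytime-valid inference and information theory}
\citet{karampatziakis} and \citet{waudby} construct off-policy confidence sequences from bets that are fair in every round. Our main bets need only be fair on average over the whole log. The duality between bets and KL projections is that of \citet{grunwald} and \citet{larsson}. Our finite-sample bound is a routine use of logarithmic smoothing \citep{sakhi,ryu}. The limiting designs are Young measures \citep{young}, and the lower bound adapts channel simulation by rejection sampling \citep{harsha}.

\section{Setup and background}

This section describes the data, the summary of the logger that determines the answer, and the information rate.

\subsection{Contextual bandit setup}

Let \(\mathcal A\) be a set of \(K\) actions and \(\mathcal X\) a compact metric space of contexts. Write \(\mathcal H_t\) for the history of \((X_s,A_s,R_s)_{s\le t}\) and \(\EE_t\) for expectation given \(\mathcal H_t\). A \emph{logger} is a measurable rule that turns \(\mathcal H_{t-1}\) into a policy \(h_t(\cdot\mid x)\). An \emph{environment} consists of a context law \(P\) and a measurable reward kernel \(\kappa\) on \([0,1]\). Given \(\mathcal H_{t-1}\),
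\[
X_t\sim P,\qquad A_t\sim h_t(\cdot\mid X_t),\qquad R_t\sim\kappa(\cdot\mid X_t,A_t).
\]
The analyst sees the data and the functions \(h_t\), which may vanish and need not be continuous.

We also describe an environment by a law of \((x,\rho)\), where \(\rho\in[0,1]^K\) lists the reward that each action would earn. The \emph{true law} draws \(x\sim P\) and then each \(\rho_a\sim\kappa(\cdot\mid x,a)\) independently.

\subsection{Policy values and the target of inference}

The class \(\Pi\) contains \(m\ge2\) policies, continuous in \(x\). Measurable policies on a standard Borel space can be put in this form: embed the space in \([0,1]\), append the numbers \(\pi(a\mid x)\) as coordinates, and take the closure.

Under a law \(Q\), the value of \(\pi\) is \(\nu_Q(\pi):=\EE_Q\sum_a\pi(a\mid x)\rho_a\). We write \(\nu\) for the true values and \(\Pi^\star\) for the set of their maximizers. When \(\Pi^\star=\{\pi^\star\}\), put \(\Delta_\pi:=\nu(\pi^\star)-\nu(\pi)\) and \(\Delta_{\min}:=\min_{\pi\ne\pi^\star}\Delta_\pi\). A stopping time \(\tau\) with a recommendation \(\widehat\pi\) is \emph{\(\alpha\)-correct} for a logger if \(\PP(\tau<\infty,\widehat\pi\notin\Pi^\star)\le\alpha\) in every environment.

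\subsection{Exposure paths and design laws}

At horizon \(t\), the \emph{exposure path} of a context \(x\) records its cumulative propensities on a rescaled clock:
\[
\omega_{t,x}(u):=\int_0^u h_{\lceil tv\rceil}(\cdot\mid x)\,dv,\qquad 0\le u\le1.
\]
It is defined whether or not \(x\) appears in the log. It belongs to the set \(\Omega\) of paths \(\omega:[0,1]\to[0,1]^K\) with nondecreasing coordinates and \(\sum_a\omega_a(u)=u\). These paths are 1-Lipschitz, so \(\Omega\) is compact in the uniform norm.

The \emph{design law} \(\mu_t\) is the law of \((X,\omega_{t,X})\) for a fresh \(X\sim P\), with the history held fixed. It is a random element of the set \(\mathcal M\) of laws on \(\mathcal X\times\Omega\) with first marginal \(P\). Since \(\mathcal M\) is weakly compact, the sequence \((\mu_t)\) always has limit points. Under a limit point the path need not be a function of the context, because the logger may split contexts at finer and finer scales.

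\subsection{The information rate}

For \(\mu\in\mathcal M\), let \(\bar\mu\) be the law of \((x,\omega,\rho)\) that draws \((x,\omega)\sim\mu\) and then \(\rho\) from the true law given \(x\). Let \(\omega^u:=\omega(\cdot\wedge u)\) be the path stopped at \(u\). Note that \(\omega^u\) determines \(u\).

Given any law \(Q\) of \((x,\omega,\rho)\), draw an independent uniform time \(u\), then an action \(a\) from the probability vector \(\dot\omega(u)\). Call \((x,\omega^u,a,\rho_a)\) the \emph{snapshot}, and denote its law by \(\Gamma Q\). Snapshots take values in a compact space \(\mathcal O\), and
\begin{equation}\label{eq:gamma}
\int f\,d\Gamma Q=\EE_Q\sum_a\int_0^1f(x,\omega^u,a,\rho_a)\,d\omega_a(u).
\end{equation}
Let \(\mathcal Q(\pi,\pi')\) be the set of laws \(Q\) of \((x,\omega,\rho)\) with \(\nu_Q(\pi)\ge\nu_Q(\pi')\). When \(\pi^\star\) is unique, the \emph{information rate} is
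\begin{equation}\label{eq:rate}
I(\mu):=\min_{\pi\ne\pi^\star}\ \inf_{Q\in\mathcal Q(\pi,\pi^\star)}\KL(\Gamma\bar\mu\,\|\,\Gamma Q).
\end{equation}
An alternative \(Q\) may tie rewards to the entire path, while the divergence sees the path only up to the current time. This asymmetry is the cost of adaptivity.

We use two standard facts about KL divergence. For laws on a compact metric space,
\begin{equation}\label{eq:dv}
\KL(p\|q)=\sup_{f\text{ continuous}}\Big\{\int f\,dp-\log\int e^f\,dq\Big\}
\end{equation}
\citep[Lemma 1.4.3]{dupuis}. For measurable \(\phi\ge0\) with \(\log\phi\in L^1(p)\),
\begin{equation}\label{eq:dv2}
\KL(p\|q)\ge\int\log\phi\,dp-\int\phi\,dq+1.
\end{equation}

\section{Anytime-valid optimal policy identification}

\subsection{Constructing an optimal policy set}

For each ordered pair \((\pi,\pi')\) we run two tests of the hypothesis \(\nu(\pi)\ge\nu(\pi')\). The first attains the exact constant. For continuous \(f\) on \(\mathcal O\) and \(s\le t\), define
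\[
F_{t,s}(f):=t\int_{(s-1)/t}^{s/t}f(X_s,\omega^u_{t,X_s},A_s,R_s)\,du,
\qquad
c_{\pi,\pi'}(f):=\sup_{Q\in\mathcal Q(\pi,\pi')}\log\int e^f\,d\Gamma Q.
\]
Neither quantity requires knowledge of the environment. Fix a sequence \((f_j)\) that is dense in \(C(\mathcal O)\), and set
\[
W_t(\pi,\pi'):=\sum_{j\le t}\frac1{j(j+1)}\exp\Big(\sum_{s\le t}F_{t,s}(f_j)-t\,c_{\pi,\pi'}(f_j)\Big).
\]

The second test supplies a finite-sample guarantee. Put \(d:=\pi'-\pi\) and \(D(x):=\frac12\sum_a|d(a\mid x)|\). Let \(y(x,a,r)\) equal \(r\) if \(d(a\mid x)\ge0\) and \(1-r\) otherwise, so that
\begin{equation}\label{eq:mirror}
\sum_a|d(a\mid x)|\,y(x,a,\rho_a)-D(x)=\sum_ad(a\mid x)\rho_a.
\end{equation}
With \(w_s:=|d(A_s\mid X_s)|/h_s(A_s\mid X_s)\), define
\[
\xi_s:=w_s\,y(X_s,A_s,R_s)-D(X_s),\qquad
M_t(\pi,\pi'):=\sum_{k\ge1}\frac1{k(k+1)}\prod_{s\le t}(1+2^{-k}\xi_s).
\]

\begin{theorem}[Anytime-valid optimal policy set]\label{thm:valid}
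For \(\alpha\in(0,1)\), let
\[
S_t:=\Big\{\pi\in\Pi:\ \max\Big(\frac{W_s(\pi,\pi')}{s(s+1)},\,M_s(\pi,\pi')\Big)<\frac{2m^2}\alpha\ \text{ for all }s\le t,\ \pi'\ne\pi\Big\}.
\]
For every environment and every logger, \(\PP(\Pi^\star\subseteq S_t\text{ for all }t)\ge1-\alpha\).
\end{theorem}

The proof is in Appendix~\ref{app:valid}. It rests on an identity that holds along every history:
\begin{equation}\label{eq:key}
\frac1t\sum_{s\le t}\EE_{s-1}F_{t,s}(f)=\int f\,d\Gamma\bar\mu_t.
\end{equation}
The law \(\bar\mu_t\) is random and unknown, but its policy values are always the true ones. Under the tested hypothesis it therefore lies in \(\mathcal Q(\pi,\pi')\), whatever the logger does.

\subsection{Stopping time and sample complexity}

Let \(\tau_\alpha:=\inf\{t:|S_t|\le1\}\). By Theorem~\ref{thm:valid}, stopping at \(\tau_\alpha\) and recommending the survivor (or any policy, if none survives) is \(\alpha\)-correct for every logger.

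\begin{theorem}[Stopping time and sample complexity]\label{thm:stop}
Suppose that \(\pi^\star\) is unique.
\begin{enumerate}
\item[(a)] Take any logger, and let \(\mathcal L\) be the random set of limit points of \((\mu_t)\). Almost surely,
\[
\limsup_{\alpha\downarrow0}\frac{\tau_\alpha}{\log(1/\alpha)}\le\frac1{\inf_{\mu\in\mathcal L}I(\mu)}.
\]
\item[(b)] Let \(\mu\in\mathcal M\). Take any sequence of loggers such that \(\mu_n\), computed under the \(n\)th logger, converges to \(\mu\) in probability. If \(\alpha_n=e^{-\gamma n}\) with \(0<\gamma<I(\mu)\), then \(\PP(\tau_{\alpha_n}\le n)\to1\).
\item[(c)] Suppose that, for each pair \((\pi,\pi^\star)\), every \(h_s\) is positive wherever \(d\ne0\), and \(\sum_{s\le t}\EE_{s-1}w_s^2\le v_\pi t\) for all \(t\), with a constant \(v_\pi\ge\Delta_\pi\). Then, with probability at least \(1-\alpha\), we have \(S_{\tau_\alpha}=\{\pi^\star\}\) and
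\[
\tau_\alpha\le\max_{\pi\ne\pi^\star}\left\lceil\frac{16v_\pi}{\Delta_\pi^2}\Big(3\log\frac{2m}\alpha+2\log\log_2\frac{16v_\pi}{\Delta_\pi}\Big)\right\rceil.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:stop} contains the proof. In outline, \eqref{eq:key} and martingale concentration show that the \(j\)th term of \(W_t\) grows at exponential rate \(\int f_j\,d\Gamma\bar\mu-c_{\pi,\pi^\star}(f_j)\). A minimax argument identifies the best of these rates with the infimum in \eqref{eq:rate}.

If all propensities are at least \(\eta>0\), we may take \(v_\pi=2/\eta\), and part (c) gives \eqref{eq:old}. With the first test switched off, Theorem~\ref{thm:valid} and part (c) need only time-invariant policy values.

The condition in (c) replaces Assumption 1 of \citet{molitor}, which concerns the \emph{realized} variance. Some such change is needed. Take two constant policies, truncation level zero in that paper's construction, and \(h_t(1\mid x)=4^{-t}\). The realized variance is \(O(t)\) almost surely. Yet with probability at least \(2/3\), action 1 is never played and its confidence sequence remains \([0,1]\) forever.

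\subsection{A matching lower bound}

The threshold in Theorem~\ref{thm:stop}(b) is exact.

\begin{theorem}[Optimality of the information rate]\label{thm:lower}
Fix an environment in which \(P\) is atomless and \(\pi^\star\) is unique, and fix any \(\mu\in\mathcal M\). There is a sequence of loggers with the following properties.
\begin{enumerate}
\item[(a)] The design law \(\mu_n\) of the \(n\)th logger converges to \(\mu\), uniformly over histories.
\item[(b)] If \(\gamma>I(\mu)\) and \((\tau^{(n)},\widehat\pi^{(n)})\) is \(e^{-\gamma n}\)-correct for the \(n\)th logger, then \(\PP(\tau^{(n)}\le n)\to0\) in the fixed environment.
\end{enumerate}
If the paths of \(\mu\) have all slopes at least \(\eta\ge0\), the loggers can be chosen with all propensities at least \(\eta\).
\end{theorem}

The competing procedure needs to be correct for only one logger, and may be designed with full knowledge of it. In the proof (Appendix~\ref{app:lower}), the logger repeatedly searches a list of exponentially many ways to split the contexts. It selects one under which the past data resemble data from a bad alternative. Each choice corresponds to a different alternative environment, and a correct procedure must guard against all of them. The length of the list cancels exactly the part of the likelihood ratio that involves the future of the path.

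\section{Worked examples}

We evaluate the information rate in three settings. All calculations are analytic.

\subsection{Illustrative example}\label{sec:example}

Let \(\mathcal A=\{0,1\}\), let \(\Pi\) contain the two constant policies, and suppose that \(R_t=A_t\) and \(P\) is atomless. Attach to the context an independent fair coin \(C\). A design has a uniform phase of length \(\theta\in(0,1)\). It also has a tilted phase of length \(1-\theta\), in which action \(C\) has propensity \(1-\eta\), where \(0\le\eta<1/2\). The tilted phase comes last under \(\mu^{\rm late}\) and first under \(\mu^{\rm early}\). With \(H\) the binary entropy and \(\bar\eta:=\theta/2+(1-\theta)\eta\), we claim that
\[
I(\mu^{\rm late})=\theta\log2+(1-\theta)H(\eta)\ <\ H(\bar\eta)=I(\mu^{\rm early}).
\]

For the upper bounds, let \(Q\) keep the design and set \(\rho_0=\rho_1=C\) with probability \(1-s\), and \(\rho_0=\rho_1=1-C\) otherwise. The two policies tie under \(Q\). A snapshot that does not reveal \(C\) contributes \(\log2\) to the divergence. One that reveals \(C\) contributes \(-\log(1-s)\) if its action is \(C\), and \(-\log s\) otherwise. Take \(s=\eta\) for the late design and \(s=\bar\eta\) for the early one.

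For the lower bounds, apply \eqref{eq:dv2}. On initial segments of the two possible paths, take \(\phi=\one\{r=a\}/\dot\omega_a(u)\) for the late design and \(\phi=\one\{r=a\}/\omega_a(1)\) for the early one. Set \(\phi=0\) elsewhere and where the denominator vanishes. Both are functions of the snapshot, since the early design reveals \(C\) at once. In both cases \(\int\phi\,d\Gamma Q\le\EE_Q[\rho_1+1-\rho_0]\le1\) for every alternative \(Q\), and \(\int\log\phi\,d\Gamma\bar\mu\) is the stated value.

The two designs have the same total propensities. For \(\theta=0.1\) and \(\eta=0.01\) their rates are about \(0.120\) and \(0.224\), so order matters even under strict overlap. For \(\eta=0\), the ratio of the rates is unbounded as \(\theta\downarrow0\).

\subsection{Loggers whose average propensities converge}

For many loggers adaptivity costs nothing to first order. Given a policy \(\bar h\), let \(I_0(\bar h)\) be the infimum of
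\[
\KL(P\otimes\bar h\otimes\kappa\,\|\,P'\otimes\bar h\otimes\kappa')
\]
over environments \((P',\kappa')\) in which some other candidate is at least as good as \(\pi^\star\).

\begin{corollary}\label{cor:avg}
Suppose that \(\pi^\star\) is unique and that \(t^{-1}\sum_{s\le t}h_s\to\bar h\) in \(L^1(P)\) almost surely, where \(\bar h\) is nonrandom and \(I_0(\bar h)>0\). Then \(\tau_\alpha/\log(1/\alpha)\to1/I_0(\bar h)\) in probability. For \(\gamma>I_0(\bar h)\), every family of \(\alpha\)-correct procedures for this logger stops by time \(\log(1/\alpha)/\gamma\) with probability tending to zero.
\end{corollary}

The individual policies \(h_t\) may be deterministic, data-dependent and nonconvergent. The proof is in Appendix~\ref{app:avg}.

\subsection{Identification without overlap}\label{sec:nooverlap}

Suppose only that \(\omega_a(1)\ge\eta>0\) for all \(a\), \(\mu\)-almost surely. Then \(I(\mu)\ge\eta\Delta_{\min}^2/12\), so the exact constant has the gap dependence of \eqref{eq:old} or better. To see this, take \(d=\pi^\star-\pi\) and
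\[
\zeta:=\one\{\omega_a(u)\le\eta|d(a\mid x)|\}\,y(x,a,r)-\eta D(x).
\]
By \eqref{eq:gamma} and \eqref{eq:mirror}, the mean of \(\zeta\) under \(\Gamma Q\) is at most zero for \(Q\in\mathcal Q(\pi,\pi^\star)\). Under \(\Gamma\bar\mu\), its mean is \(\eta\Delta_\pi\) and its second moment is at most \(2\eta+\eta^2\le3\eta\). Now apply \eqref{eq:dv2} with \(\phi=1+\Delta_\pi\zeta/6\), using \(\log(1+z)\ge z-z^2\) for \(z\ge-1/2\).

Stationarity is essential here. Let contexts be uniform on \(\{0,1\}\), let the logger play \(x+t\bmod2\), and take the rewards and policies of Section~\ref{sec:example}. The bound above applies with \(\eta=1/2\). The same data arise if both actions pay \(x+t\bmod2\) in round \(t\), and then both policies have value \(1/2\) in every round. A set that must retain all optimal policies whenever the values are time-invariant can therefore eliminate a policy with probability at most \(\alpha\).

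\section{Broader impacts and limitations}

Our results bear on how experiments are logged. Storing the deployed policies, and not just the realized propensities, lets an analyst pool evidence across rounds that are uninformative on their own. Fixing subgroups early can also shorten a study without changing anyone's total exposure.

There are three limitations beyond stationarity. First, the exact constant concerns \(\alpha\downarrow0\) with the environment and \(\Pi\) fixed; we give no convergence rate, and no sharp constant as \(\Delta_{\min}\downarrow0\). Second, Theorem~\ref{thm:lower} is a worst case over loggers with a given limiting design, and a particular logger outside Corollary~\ref{cor:avg} may allow faster stopping. Third, computing \(c_{\pi,\pi'}(f)\) requires an optimization over paths, for which we offer no efficient algorithm. Any upper bound on it preserves validity.

\section{Summary}

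The high-confidence cost of identifying the best policy from an adaptive log is set by a KL projection of the snapshot law. One anytime-valid procedure attains this rate with no assumption on the logger. With atomless contexts, no procedure can guarantee a better rate at any limiting design. The rate reduces to the classical one when average propensities converge, and in general it depends on when the logger reveals its subgroups.

\appendix

\section{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

\begin{proof}
We first verify \eqref{eq:key}. For \(u\in((s-1)/t,s/t)\), the map \(x\mapsto\omega^u_{t,x}\) depends only on \(h_1,\dots,h_s\), so it is determined by \(\mathcal H_{s-1}\). Hence
\[
\EE_{s-1}F_{t,s}(f)=t\int_{(s-1)/t}^{s/t}\int\sum_ah_s(a\mid x)\int f(x,\omega^u_{t,x},a,r)\,\kappa(dr\mid x,a)\,P(dx)\,du.
\]
On this interval the slope of \(\omega_{t,x}\) is \(h_s(\cdot\mid x)\). Summing over \(s\) and comparing with \eqref{eq:gamma} gives \eqref{eq:key}.

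Now suppose that \(\nu(\pi)\ge\nu(\pi')\). The \((x,\rho)\)-marginal of \(\bar\mu_t\) is the true law, so \(\bar\mu_t\in\mathcal Q(\pi,\pi')\). Jensen's inequality gives \(e^{F_{t,s}(f)}\le F_{t,s}(e^f)\). By concavity of the logarithm and \eqref{eq:key},
\[
\sum_{s\le t}\log\EE_{s-1}e^{F_{t,s}(f)}\le t\log\int e^f\,d\Gamma\bar\mu_t\le t\,c_{\pi,\pi'}(f).
\]
For fixed \(t\), the product \(\prod_{s\le t}e^{F_{t,s}(f)}/\EE_{s-1}e^{F_{t,s}(f)}\) has mean one. Thus \(\EE W_t\le1\). By Markov's inequality and \(\sum_t1/(t(t+1))=1\), the first test ever rejects with probability at most \(\alpha/(2m^2)\).

Next, \(\xi_s\ge-1\), and \eqref{eq:mirror} gives \(\EE_{s-1}\xi_s\le\nu(\pi')-\nu(\pi)\le0\), because actions with zero propensity only remove nonnegative terms. So \(M_t\) is a nonnegative supermartingale starting at one. By Ville's inequality it ever reaches \(2m^2/\alpha\) with probability at most \(\alpha/(2m^2)\).

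Each true hypothesis is therefore rejected with probability at most \(\alpha/m^2\). A union bound over the pairs with \(\pi\in\Pi^\star\) finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:stop}}\label{app:stop}

\subsection{Intermediate lemma}

\begin{lemma}\label{lem:dual}
For \(f\in C(\mathcal O)\), the map \(\mu\mapsto\int f\,d\Gamma\bar\mu\) is weakly continuous on \(\mathcal M\). Moreover, for \(\pi\ne\pi^\star\),
\[
\inf_{Q\in\mathcal Q(\pi,\pi^\star)}\KL(\Gamma\bar\mu\|\Gamma Q)=\sup_j\Big\{\int f_j\,d\Gamma\bar\mu-c_{\pi,\pi^\star}(f_j)\Big\}.
\]
\end{lemma}

\begin{proof}
Let \(\tilde f(x,\omega,\rho)\) be the quantity inside the expectation in \eqref{eq:gamma}. Its Riemann--Stieltjes sums on regular grids are continuous in \((x,\omega,\rho)\). They converge uniformly, because \(f\) is uniformly continuous and the paths are 1-Lipschitz. So \(\tilde f\) is continuous, and \(Q\mapsto\Gamma Q\) is weakly continuous.

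Average \(\tilde f\) over the true law of \(\rho\) given \(x\). The result is a bounded measurable map from \(\mathcal X\) to the separable space \(C(\Omega)\). It is therefore a limit in \(L^1(P;C(\Omega))\) of continuous maps. Since all members of \(\mathcal M\) have first marginal \(P\), the map \(\mu\mapsto\int f\,d\Gamma\bar\mu\) is a uniform limit of weakly continuous maps. This proves the first claim.

The set \(\mathcal Q(\pi,\pi^\star)\) is nonempty, convex and weakly compact, since the policies are continuous. The function
\[
(Q,f)\mapsto\int f\,d\Gamma\bar\mu-\log\int e^f\,d\Gamma Q
\]
is continuous and convex in \(Q\), and continuous and concave in \(f\). Under these conditions the minimax theorem of \citet{sion} allows us to exchange \(\inf_Q\) and \(\sup_f\). With \eqref{eq:dv}, this gives the second claim with the supremum over all of \(C(\mathcal O)\). The expression in braces is 2-Lipschitz in the uniform norm, so a dense sequence suffices.
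\end{proof}

\subsection{Proof of Theorem~\ref{thm:stop}}

\begin{proof}
By \eqref{eq:key} and Azuma's inequality, for every logger and every \(\beta>0\),
\begin{equation}\label{eq:azuma}
\PP\Big(\Big|\frac1t\sum_{s\le t}F_{t,s}(f)-\int f\,d\Gamma\bar\mu_t\Big|>\beta\Big)\le2\exp\Big(-\frac{t\beta^2}{8\|f\|_\infty^2}\Big).
\end{equation}

\emph{Part (a).} By the Borel--Cantelli lemma, almost surely the difference in \eqref{eq:azuma} tends to zero for every \(f_j\). Work on this event and fix \(\pi\ne\pi^\star\). Choose a subsequence along which \(t^{-1}\log W_t(\pi,\pi^\star)\) tends to its lower limit and \(\mu_t\) tends to some \(\mu\in\mathcal L\). By Lemma~\ref{lem:dual}, that lower limit is at least \(\int f_j\,d\Gamma\bar\mu-c_{\pi,\pi^\star}(f_j)\) for every \(j\), and hence at least \(I(\mu)\).

If \(\inf_{\mathcal L}I=0\) there is nothing to prove. Otherwise take \(0<\gamma<\inf_{\mathcal L}I\). For all large \(t\) and all \(\pi\ne\pi^\star\), we have \(W_t(\pi,\pi^\star)\ge2m^2t(t+1)e^{\gamma t}\). Since \(W_t\) does not depend on \(\alpha\), it follows that \(\tau_\alpha\le\lceil\log(1/\alpha)/\gamma\rceil\) for all small \(\alpha\).

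\emph{Part (b).} For each \(\pi\ne\pi^\star\), Lemma~\ref{lem:dual} provides \(j\) and \(\beta>0\) with \(\int f_j\,d\Gamma\bar\mu-c_{\pi,\pi^\star}(f_j)>\gamma+\beta\). By \eqref{eq:azuma} and continuity, \(W_n(\pi,\pi^\star)\ge e^{(\gamma+\beta)n}\) with probability tending to one. For large \(n\) this eliminates \(\pi\).

\emph{Part (c).} Fix \(\pi\ne\pi^\star\), and write \(\Delta=\Delta_\pi\) and \(v=v_\pi\). Positivity gives \(\EE_{s-1}\xi_s=\Delta\) and \(\EE[w_s\mid\mathcal H_{s-1},X_s]=2D(X_s)\). Therefore
\[
\EE_{s-1}\xi_s^2\le\EE_{s-1}[w_s^2+D(X_s)^2]\le\tfrac54\EE_{s-1}w_s^2.
\]
Choose \(\lambda=2^{-k}\) in \((\Delta/(8v),\Delta/(4v)]\). Then \(\lambda\le1/4\) and \(k+1\le\log_2(16v/\Delta)\). Since \((1+z)^{-1}\le1-z+\frac43z^2\) for \(z\ge-1/4\),
\[
\EE_{s-1}(1+\lambda\xi_s)^{-1}\le\exp(-\lambda\Delta+2\lambda^2\EE_{s-1}w_s^2).
\]
Dividing each factor \((1+\lambda\xi_s)^{-1}\) by this bound produces a supermartingale, so
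\[
\EE\prod_{s\le t}(1+\lambda\xi_s)^{-1}\le e^{-t(\lambda\Delta-2\lambda^2v)}\le e^{-t\Delta^2/(16v)}.
\]
Markov's inequality now gives
\[
\PP\big(M_t(\pi,\pi^\star)<2m^2/\alpha\big)\le\frac{2m^2k(k+1)}\alpha\,e^{-t\Delta^2/(16v)}.
\]
At the stated time this is at most \(\alpha/(2m)\). Hence some suboptimal policy survives with probability at most \(\alpha/2\). By Appendix~\ref{app:valid}, \(\pi^\star\) is ever eliminated with probability at most \((m-1)\alpha/m^2\le\alpha/2\).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first replace paths by finite sequences of probability vectors, which we call labels. Distances between laws are measured in the bounded Lipschitz metric.

\subsection{Intermediate lemma}

For labels \(z=(z_1,\dots,z_B)\), let \(\omega[z]\) be the path with slope \(z_b\) on \(((b-1)/B,b/B)\). For a law \(q\) of \((x,z,\rho)\), let \(q^{[b]}\) be the law of \((x,z_{\le b},A,\rho_A)\) with \(A\sim z_b\). Put
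\[
J(p,q):=\frac1B\sum_{b=1}^B\KL(p^{[b]}\|q^{[b]}).
\]
Suppose that \(q\ge\epsilon p\) as measures. For \(0\le b\le B\), let \(g_{a,b}\le1/\epsilon\) be the density of the \(p\)-law of \((x,z_{\le b},\rho_a)\) with respect to its \(q\)-law. Then
\begin{equation}\label{eq:J}
J(p,q)=\frac1B\sum_{a,b}\EE_p[z_b(a)\log g_{a,b}],\qquad
\EE_p|\log g_{a,b}|\le\log(1/\epsilon)+1,
\end{equation}
where the second bound uses \(g\log(1/g)\le1\).

\begin{lemma}\label{lem:blocks}
In the setting of Theorem~\ref{thm:lower}, let \(\gamma>I(\mu)\) and \(\delta>0\). There exist \(B\ge2\), \(\epsilon>0\), a policy \(\pi\), a finite set \(\mathcal Z\) of probability vectors with entries at least \(\eta\), and laws \(p,q\) on \(\mathcal X\times\mathcal Z^B\times[0,1]^K\) such that:
\begin{enumerate}
\item[(i)] under \(p\), the pair \((x,\rho)\) has the true law, \(z\) is independent of \(\rho\) given \(x\), and \(p(z\mid x)\) is bounded away from zero;
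\item[(ii)] the \(p\)-law of \((x,\omega[z])\) is within \(\delta\) of \(\mu\);
\item[(iii)] \(q\ge\epsilon p\), \(\nu_q(\pi)>\nu_q(\pi^\star)\), and \(J(p,q)<\gamma\).
\end{enumerate}
\end{lemma}

\begin{proof}
Choose \(\pi\ne\pi^\star\) and \(Q\in\mathcal Q(\pi,\pi^\star)\) with \(\KL(\Gamma\bar\mu\|\Gamma Q)<\gamma\). The two policies differ at some context. A point mass there, with \(\rho_a=\one\{\pi(a\mid x)>\pi^\star(a\mid x)\}\), strictly favors \(\pi\). Mix a little of this point mass into \(Q\), and then a much smaller amount of \(\bar\mu\). Mixing in weight \(s\) raises the divergence by at most \(-\log(1-s)\). We may thus assume that
\begin{equation}\label{eq:Q}
Q\ge\epsilon\bar\mu,\qquad\nu_Q(\pi)>\nu_Q(\pi^\star),\qquad J_0:=\KL(\Gamma\bar\mu\|\Gamma Q)<\gamma.
\end{equation}

Let \(v_b:=B(\omega(b/B)-\omega((b-1)/B))\). Round \(v_b\) to a probability vector \(z_b\) from a finite set, with \(\|z_b-v_b\|_\infty\le1/B\). Choose the rounding so that vectors with all entries at least \(\eta\) keep that property. For now let \(p\) and \(q\) be the laws of \((x,z,\rho)\) under \(\bar\mu\) and \(Q\).

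Define \(\phi:=g_{a,b-1}(x,z_{\le b-1},r)\) when \(u\in((b-1)/B,b/B]\). This is a function of the snapshot, so \eqref{eq:dv2} gives
\[
J_0\ge\frac1B\sum_{a,b}\Big\{\EE_{\bar\mu}[v_b(a)(\log g_{a,b-1}+1)]-\EE_Q[v_b(a)g_{a,b-1}]\Big\}.
\]
Let \(J_1\) be the right side with \(z_b\) in place of \(v_b\). By \eqref{eq:J}, \(J_1\le J_0+K(\log(1/\epsilon)+3)/B\). Also,
\[
J(p,q)-J_1=\frac1B\sum_{a,b}\EE_q\Big[z_b(a)\Big(g_{a,b}\log\frac{g_{a,b}}{g_{a,b-1}}-g_{a,b}+g_{a,b-1}\Big)\Big].
\]
The inner expression is nonnegative, so replacing \(z_b(a)\) by one gives an upper bound. The sum over \(b\) then telescopes to \(\EE_p\log g_{a,B}-\EE_p\log g_{a,0}\). This is at most \(\log(1/\epsilon)\), because the subtracted term is a KL divergence. Hence
\[
J(p,q)\le J_0+K\big(2\log(1/\epsilon)+3\big)/B.
\]

We make two more adjustments. Let \(\mathcal Z\) consist of the rounded vectors with entries at least \(\eta\), and replace every label outside \(\mathcal Z\) by a fixed member of \(\mathcal Z\). This leaves \(p\) unchanged and can only increase \(q^{[b]}\) on \(\{z_{\le b}\in\mathcal Z^b\}\), so \(J\) does not increase. Then mix into both \(p\) and \(q\), with weight \(1/B\), the law under which \((x,\rho)\) is true and \(z\) is independent and uniform on \(\mathcal Z^B\). By joint convexity of KL, \(J\) again does not increase. Both adjustments preserve \(q\ge\epsilon p\), and (i) now holds.

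Finally, rounding and interpolation move each path by at most \(2/B\). So (ii) and (iii) hold for large \(B\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix \(\gamma>I(\mu)\) and \(\delta>0\), and take the objects of Lemma~\ref{lem:blocks}. Write \(J=J(p,q)\), and choose \(\beta>0\) with \(J+B\beta<\gamma\). Round \(s\le n\) belongs to block \(b(s):=\lceil Bs/n\rceil\). Let \(q_a(\cdot\mid x,r)\) be the \(q\)-law of \(z\) given \(x\) and \(\rho_a=r\). By (i), we may take
\begin{equation}\label{eq:factor}
g_{a,b}(x,z_{\le b},r)=g_{a,0}(x,r)\,\frac{p(z_{\le b}\mid x)}{q_a(z_{\le b}\mid x,r)}.
\end{equation}
By (i) and (iii), all these factors are positive for every \(z\) and almost every \((x,r)\) under the true law.

\emph{Step 1: an ideal experiment.} Generate the rounds independently. For \(s\) in block \(b\), draw in turn
\[
X_s\sim P,\quad z_{s,\le b}\sim p(\cdot\mid X_s),\quad A_s\sim z_{s,b},\quad R_s\sim\kappa(\cdot\mid X_s,A_s).
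\]
Draw the remaining labels from \(q_{A_s}(\cdot\mid X_s,R_s,z_{s,\le b})\). For \(b<B\), let
\[
\Lambda_b:=\prod_{s:\,b(s)\le b}\frac{q_{A_s}(z_{s,b+1}\mid X_s,R_s,z_{s,\le b})}{p(z_{s,b+1}\mid X_s,z_{s,\le b})}.
\]
The logarithm of each factor is bounded above by (i). Its conditional mean is a KL divergence, so it is integrable with nonnegative mean. The law of large numbers, applied within blocks, gives \(n^{-1}\log\Lambda_b\to\iota_b\) in probability, for constants \(\iota_b\in[0,\infty)\). Put \(\iota:=\sum_{b<B}\iota_b\). By \eqref{eq:factor},
\[
\sum_s\log g_{A_s,B}(X_s,z_s,R_s)=\sum_s\log g_{A_s,b(s)}(X_s,z_{s,\le b(s)},R_s)-\sum_{b<B}\log\Lambda_b.
\]
By \eqref{eq:J}, the first sum on the right, divided by \(n\), tends to \(J\) in probability. So the event
\[
G:=\Big\{\sum_s\log g_{A_s,B}(X_s,z_s,R_s)\le n(J-\iota+\beta)\Big\}
\]
has ideal probability tending to one.

\emph{Step 2: the logger.} Put \(T_b:=e^{n(\iota_b+\beta)}\) and \(N_b:=\lceil nT_b\rceil\). Consider the tree whose nodes are the strings \((k_1,\dots,k_b)\) with \(0\le b<B\) and \(1\le k_i\le N_i\).

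Let \(\mathcal X_0\) be the set of atoms of the context marginal of \(q\). It is countable, so \(P(\mathcal X_0)=0\). Partition \(\mathcal X\) into finitely many Borel cells, each with mass at most \(\sigma\) under \(P\) and under that marginal restricted to \(\mathcal X\setminus\mathcal X_0\). Both measures are atomless, so this is possible. We choose \(\sigma\le n^{-3}\) in Step 4.

Give every pair of a cell and a node an independent uniform seed. A node of depth \(b\) assigns to \(x\) a label \(z_{b+1}\), by applying the quantile function of \(p(\cdot\mid x,z_{\le b})\) to its seed for the cell of \(x\). Here \(z_{\le b}\) are the labels assigned to \(x\) by the node's ancestors. Each leaf \(\kk\) thus defines a map \(z^\kk:\mathcal X\to\mathcal Z^B\). Over the seeds, \(z^\kk(x)\) has law \(p(\cdot\mid x)\), independently across cells.

The logger starts at the root. At all times it uses the label that its current node assigns to \(x\) as \(h_t(\cdot\mid x)\). At the end of block \(b<B\), it computes \(\Lambda_b\) for each of the \(N_b\) children, using that child's labels at the observed contexts. Undefined factors are set to one. It accepts each child with probability \(\min(1,\Lambda_b/T_b)\), using further independent seeds. It moves to the first accepted child, or to the first child if none is accepted. Let \(\widehat\kk\) be the final leaf, and put \(z_s:=z^{\widehat\kk}(X_s)\).

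\emph{Step 3: the logger imitates the ideal experiment.} Work in the true environment. Two of the \(n\) contexts share a cell with probability at most \(n^2\sigma\le1/n\). At a cost of \(1/n\) in total variation, we may therefore give each round its own independent label seeds. A new round in block \(b\) then has the ideal law of \((X_s,z_{s,\le b},A_s,R_s)\), because the current node was chosen from earlier rounds.

Condition on everything examined before the selection that ends block \(b\). The children's label vectors are i.i.d.\ with law \(\prod_sp(\cdot\mid X_s,z_{s,\le b})\). The ideal conditional law has density \(\Lambda_b\) with respect to this law. Let \(\chi_b\) be the ideal conditional probability that \(\Lambda_b>T_b\).

Each child is accepted with probability at least \((1-\chi_b)/T_b\). So some child is accepted with probability at least \(1-e^{-n(1-\chi_b)}\). Given this, the selected labels have density
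\[
\frac{\min(\Lambda_b,T_b)}{\EE\min(\Lambda_b,T_b)}\ge\Lambda_b\one\{\Lambda_b\le T_b\}.
\]
Their conditional law is therefore within \(\chi_b+(1-\chi_b)e^{-n(1-\chi_b)}\le\chi_b+1/n\) of the ideal one in total variation. By Step 1, \(\EE\chi_b\to0\) in the ideal experiment. Coupling block by block shows that the two experiments differ by \(o(1)\) in total variation. In particular \(\PP(G)\to1\), on average over the seeds.

\emph{Step 4: fixing the seeds.} For each leaf define
\[
\psi_\kk(x,z):=\frac{\one\{z=z^\kk(x)\}}{p(z\mid x)}\quad\text{for }x\notin\mathcal X_0,
\qquad\psi_\kk(x,z):=1\quad\text{for }x\in\mathcal X_0.
\]
These weights are bounded and have mean one over the seeds. For bounded \(\varphi\), the integral \(\int\varphi\psi_\kk\,dq\) has mean \(\int\varphi\,dq\). Its variance is \(O(\sigma)\), since the cells contribute independently. The same holds with \(p\) in place of \(q\).

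For fixed \(n\) there are finitely many leaves. By compactness, finitely many test functions determine the bounded Lipschitz distance to any given accuracy. By Chebyshev's inequality we can thus choose \(\sigma\) so that, with probability at least \(1/2\), every leaf satisfies the following:
\begin{itemize}
\item the law of \((X,\omega[z^\kk(X)])\) for \(X\sim P\) is within \(2\delta\) of \(\mu\);
\item \(C_\kk:=\int\psi_\kk\,dq\) lies in \((0,1+1/n]\);
\item \(\pi\) is strictly better than \(\pi^\star\) under the law \(\psi_\kk q/C_\kk\).
\end{itemize}
Among such seeds, fix a choice for which the conditional probability of \(G^c\) is at most twice its average. The logger is now a fixed measurable rule, with propensities at least \(\eta\), and \(\PP(G)\to1\). Its exposure paths are within \(B/n\) of \(\omega[z^{\widehat\kk}(x)]\). So for large \(n\), \(\mu_n\) is within \(3\delta\) of \(\mu\) along every history.

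\emph{Step 5: change of measure.} Let \(\PP_\kk\) be the law of the data when this same logger runs in the environment given by the \((x,\rho)\)-marginal of \(\psi_\kk q/C_\kk\). The \((x,\rho)\)-marginal of \(\psi_\kk p\) is the true law. Hence the true law of \((x,\rho_a)\) has density
\[
C_\kk\,g_{a,B}(x,z^\kk(x),\rho_a)\,\one\{x\notin\mathcal X_0\}
\]
with respect to its law in environment \(\kk\). The propensities cancel from the likelihood ratio, and \(C_\kk^n\le e\). On \(G\cap\{\widehat\kk=\kk\}\), the likelihood ratio \(d\PP/d\PP_\kk\) of the first \(n\) rounds is thus at most \(e^{1+n(J-\iota+\beta)}\).

Let \((\tau,\widehat\pi)\) be \(e^{-\gamma n}\)-correct for this logger. Since \(\pi^\star\) is suboptimal in environment \(\kk\),
\[
\PP(\tau\le n,\ \widehat\pi=\pi^\star,\ G,\ \widehat\kk=\kk)\le e^{1+n(J-\iota+\beta)}e^{-\gamma n}.
\]
There are at most \((2n)^Be^{n(\iota+(B-1)\beta)}\) leaves. Summing over them gives
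\[
\PP(\tau\le n)\le e^{-\gamma n}+\PP(G^c)+e\,(2n)^Be^{n(J+B\beta-\gamma)}\longrightarrow0,
\]
uniformly over such procedures.

\emph{Step 6: one sequence for all \(\gamma\).} Apply the construction with \(\gamma_i=I(\mu)+1/i\) and \(\delta_i=1/i\). These are finite, since mixing \(\bar\mu\) with the point mass in Lemma~\ref{lem:blocks} shows that \(I(\mu)<\infty\). Choose increasing \(n_i\) so that, for \(n\ge n_i\), the last bound is at most \(1/i\) and \(\mu_n\) is within \(3/i\) of \(\mu\). Use construction \(i\) for \(n_i\le n<n_{i+1}\). A procedure that is \(e^{-\gamma n}\)-correct is also \(e^{-\gamma_in}\)-correct once \(\gamma_i\le\gamma\). This proves (a) and (b).
\end{proof}

\section{Proof of Corollary~\ref{cor:avg}}\label{app:avg}

\begin{proof}
Put \(\omega_x(u):=u\,\bar h(\cdot\mid x)\), and let \(\mu\) be the law of \((X,\omega_X)\). Almost surely, for each \(u\), \(\omega_{t,x}(u)\to\omega_x(u)\) in \(L^1(P)\). The paths are 1-Lipschitz, so \(\mu_t\to\mu\) almost surely.

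Given an alternative \(Q\), form \(Q'\) by overwriting its path with \(\omega_x\). This preserves policy values. The law \(\Gamma\bar\mu\) is carried by the snapshots with \(\omega^u=\omega_x^u\), and on that set \(\Gamma Q\le\Gamma Q'\) by \eqref{eq:gamma}. So overwriting does not increase the divergence. Under both \(\Gamma\bar\mu\) and \(\Gamma Q'\), the time is uniform and independent of \((x,a,r)\), and the action is drawn from \(\bar h\). Therefore \(I(\mu)=I_0(\bar h)\), and Theorem~\ref{thm:stop}(a) gives the upper bound on \(\tau_\alpha\).

Now let \(\gamma>\gamma'>I_0(\bar h)\). Mixing as in \eqref{eq:Q}, choose an environment that dominates a positive multiple of the true law, makes \(\pi^\star\) suboptimal, and has one-round divergence below \(\gamma'\) under \(\bar h\). Let \(g_a\) be the bounded density of the true law of \((x,\rho_a)\) with respect to its law in this environment.

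For large \(L\), the bounded function \(\max(\log g_a(x,r),-L)\) has mean below \(\gamma'\) under \(P\otimes\bar h\otimes\kappa\). Its average over the log converges to this mean, by Azuma's inequality and the convergence of the average propensities. So the likelihood ratio \(\prod_{s\le n}g_{A_s}(X_s,R_s)\) is at most \(e^{\gamma'n}\) with probability tending to one. With \(n=\lfloor\log(1/\alpha)/\gamma\rfloor\), every \(\alpha\)-correct procedure satisfies
\[
\PP(\tau\le n)\le\alpha+\alpha e^{\gamma'n}+o(1)\longrightarrow0.
\]
This applies in particular to \(\tau_\alpha\), and both claims follow.
\end{proof}

\end{document}
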